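\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mbp}{\mathbf{p}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\done}{\begin{flushright}$\Box$\end{flushright}}

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of the Universal Classification Power of Sign Constrained Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By writing down the classifier explicitly, this paper gives a short proof of a theorem of An, Boussaid, Bennamoun and Sohel: any number of disjoint finite pattern sets can be separated by a rectifier network with two hidden layers whose weights are non-positive after the first hidden layer. We place a small $\ell_1$ pyramid on each pattern and let the output of a class be a constant minus the pyramids of the other classes. The required signs can be read off the identity $|t|=\max(0,t)+\max(0,-t)$, so the proof needs neither convex hulls nor separating hyperplanes. The same formula also separates disjoint compact sets.
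\end{abstract}

\end{frontmatter}

\section{Introduction}

Fixing the signs of the weights gives a rectifier network convexity properties that help both to interpret it and to train it. An, Boussaid, Bennamoun and Sohel \cite{an2018} developed this idea for sign constrained rectifier networks (SCRNs), in which the second hidden layer and the output layer have non-positive weights. Their main theorem \cite[Theorem 9]{an2018} says that the constraints cost nothing in classification power: every finite family of disjoint finite pattern sets is separated by some SCRN.

The original proof has four stages. Two pattern sets are first cut into pieces by the disjoint convex hull decomposition of \cite{an2015can}. Separating hyperplanes then yield a single-hidden-layer network for each negative piece \cite[Lemma 4]{an2018}. These networks are combined and rescaled to form a binary classifier \cite[Lemma 7]{an2018}. Finally, one binary classifier is built for each class, and the classifiers are joined by block diagonal matrices.

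In this paper, we replace that construction by the formula
\[
f_k(\mbx)=r-\sum_{\mbp\in\X\setminus\X_k}\max\{0,\,2r-\|\mbx-\mbp\|_1\},
\]
where $\X_k$ is the $k$th class, $\X$ is the set of all patterns and $r>0$ is small. On $\X_k$ every term of the sum vanishes, while at any other pattern one term equals $2r$. The minus signs in front of the norm and in front of the sum are the two sign constraints.

\vskip 2mm
{\bf Main Contributions}:
\begin{itemize}
\item {\bf A proof of universality by direct evaluation} (Sec.~3.1--3.2). It relies on no earlier result and gives the full theorem, including the constraints on the biases in \cite[Lemma 7]{an2018}. All weights are $0$ or $\pm1$, and all classes share the same hidden nodes.
\item {\bf Consequences of the explicit formula} (Sec.~4). The proof carries over to disjoint compact sets. For $N$ patterns it gives a network with $3N$ hidden nodes, whatever the dimension and the number of classes. In the worst case this is optimal up to a constant factor.
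\end{itemize}

{\bf Related Works}: The closest works are \cite{an2018} and its precursor on binary classification \cite{an2015sign}; we know of no other proof of the theorem. From \cite{an2018} we keep the idea of subtracting from a constant some hidden nodes that vanish on the positive class. In the terms of that paper, we take every piece to be a single point, which the $\ell_1$ distance isolates explicitly.

The building block is not new either. The pyramid $\max\{0,1-\|\mbx\|_1\}$ appears as a two-hidden-layer rectifier network in \cite{ongie}, and rectifier networks for $\ell_1$ distances are used for interpolation in \cite[Sec.~9.2]{petersen}. Classifying with one small cell or bump at a time is a classical idea \cite{lippmann}, used recently in \cite{egosi}. Our contribution is the observation that the pyramid already has the signs of an SCRN, which makes the convex geometry unnecessary.

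Several later results concern neighbouring problems. Two-hidden-layer separation without sign constraints is proved in \cite{sung} for compact sets and is characterized in \cite{liu}, with a positive margin, by finite convex covers. In \cite{sartor}, all weights are non-positive, and three hidden layers are used to interpolate monotone data.

{\bf Notations.} Vectors are bold, $x_i$ is the $i$th element of $\mbx$, $\|\mbx\|_1\triangleq\sum_i|x_i|$ and $[m]\triangleq\{1,\dots,m\}$. The rectifier $\sigma(t)\triangleq\max(0,t)$ and the inequalities $\preceq,\succeq$ are applied element by element. $\mathrm{CH}(\X)$ is the convex hull of $\X$. Results of \cite{an2018} are numbered as in its arXiv version.

{\bf Organization.} Section 2 recalls the network model. Section 3 proves the theorem and then recovers the accompanying decomposition property. Section 4 treats infinite pattern sets and the number of nodes, and Section 5 contains closing remarks.

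\section{Rectifier Networks under Sign Constraints}

Following \cite{an2018}, a two-hidden-layer SCRN is a map $\mathbf{f}=[f_1,\dots,f_m]^T$ from $\mathbb{R}^n$ to $\mathbb{R}^m$ of the form
\begin{equation}
(\mathrm{SCRN})\quad
\left\{\begin{array}{rcl}
\mbz_1&\triangleq&\sigma(W_1^T\mbx+\mbb_1)\\
\mbz_2&\triangleq&\sigma(W_2^T\mbz_1+\mbb_2)\\
\mathbf{f}(\mbx)&\triangleq&A^T\mbz_2+\mathbf{c}\\
W_2&\preceq&0\\
A&\preceq&0
\end{array}\right.
\label{scrn}
\end{equation}
where $W_1\in\mathbb{R}^{n\times l_1}$, $W_2\in\mathbb{R}^{l_1\times l_2}$ and $A\in\mathbb{R}^{l_2\times m}$. Thus the hidden layers have $l_1$ and $l_2$ nodes, and the first one is unconstrained. Zero weights are allowed, as they are in \cite{an2018}. When we describe a network, every connection that we do not mention has weight zero.

The network {\it separates} the pattern sets $\X_1,\dots,\X_m$, with union $\X$, if for every $k\in[m]$
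\begin{equation}
\begin{array}{ll}
f_k(\mbx)>0,&\forall\;\mbx\in\X_k\\
f_k(\mbx)<0,&\forall\;\mbx\in\X\setminus\X_k.
\end{array}
\label{sep}
\end{equation}
For two classes $\X_+$ and $\X_-$, a single output is used. It is called a {\it binary separator} if it is positive on $\X_+$ and negative on $\X_-$.

\section{The Capacity of Two Hidden Layers}

We first give the binary separator, and then observe that its hidden nodes serve any number of classes at once. The proof of the theorem is complete at the end of Section 3.2.

\subsection{Binary Classification}

Given $r>0$, define the {\it pyramid} centred at $\mbp\in\mathbb{R}^n$ by
\begin{equation}
h_{\mbp}(\mbx)\triangleq\sigma\left(2r-\|\mbx-\mbp\|_1\right).
\end{equation}

\begin{lem}\label{binary}
Let $\X_+,\X_-\subset\mathbb{R}^n$ be disjoint finite sets, and take $r>0$ so small that $\|\mbx-\mbp\|_1\geq 2r$ for all $\mbx\in\X_+$ and $\mbp\in\X_-$. Then
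\begin{equation}
f(\mbx)\triangleq r-\sum_{\mbp\in\X_-}h_{\mbp}(\mbx)
\end{equation}
is an SCRN with $f=r$ on $\X_+$ and $f\leq-r$ on $\X_-$.
\end{lem}

{\bf Proof}: Since $|t|=\sigma(t)+\sigma(-t)$,
\begin{equation}
h_{\mbp}(\mbx)=\sigma\Big(2r-\sum_{i=1}^n\big[\sigma(x_i-p_i)+\sigma(p_i-x_i)\big]\Big).
\label{node}
\end{equation}
So $h_{\mbp}$ is a second-layer node with bias $2r$ and with weight $-1$ on each of the $2n$ first-layer nodes $\sigma(\pm(x_i-p_i))$. The output $f$ has bias $r$ and weight $-1$ on each $h_{\mbp}$. Hence $f$ is an SCRN.

If $\mbx\in\X_+$, all terms of the sum vanish by the choice of $r$, so $f(\mbx)=r$. If $\mbx\in\X_-$, the term with $\mbp=\mbx$ equals $2r$ and the others are non-negative, so $f(\mbx)\leq-r$.
\done

\subsection{Multiple Category Classification}

The next statement contains Theorem 9 of \cite{an2018}, together with the bias constraints that \cite[Lemma 7]{an2018} imposes in the binary case.

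\begin{thm}\label{main}
Any pairwise disjoint finite sets $\X_1,\dots,\X_m\subset\mathbb{R}^n$ are separated by an SCRN, as defined in Eq.~(\ref{scrn}), with $\mbb_2\succeq0$ and $\mathbf{c}\succeq0$. If there are $N$ patterns in total, one can take $l_1=2nN$ and $l_2=N$.
\end{thm}

{\bf Proof}: Take $r>0$ such that patterns of different classes are at $\ell_1$ distance at least $2r$. Form the hidden layers from the nodes in Eq.~(\ref{node}) for all $\mbp\in\X$, and let the outputs be
\begin{equation}
f_k(\mbx)\triangleq r-\sum_{\mbp\in\X\setminus\X_k}h_{\mbp}(\mbx),\quad k\in[m].
\label{outputs}
\end{equation}
The entries of $W_2$ and $A$ are $0$ or $-1$, those of $\mbb_2$ are $2r$, and those of $\mathbf{c}$ are $r$. Lemma \ref{binary}, with $\X_+=\X_k$ and $\X_-=\X\setminus\X_k$, gives Eq.~(\ref{sep}).
\done

{\it Remark}: The weights in $W_2$ and $A$ can also be made strictly negative. Eq.~(\ref{sep}) consists of finitely many strict inequalities between continuous functions of the weights, so it survives when the zeros are replaced by a negative number close enough to $0$.

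\subsection{Data Decomposition}

An et al.\ also show that every sign constrained separator decomposes the data into convexly separable subsets \cite[Lemma 8]{an2018}. For completeness we include this property. The argument is theirs in condensed form; the expansion over subsets of nodes also appears in \cite{pan}.

For an arbitrary SCRN, let $g_j(\mbx)$ be the $j$th element of $W_2^T\mbz_1+\mbb_2$ and let $a_{jk}$ be the entries of $A$. For $\I\subset[l_2]$, define
\begin{equation}
\begin{array}{rcl}
f_k^{\I}(\mbx)&\triangleq&c_k+\displaystyle\sum_{j\in\I}a_{jk}\,g_j(\mbx)\\
\C_k^{\I}&\triangleq&\{\mbx\in\mathbb{R}^n: f_k^{\I}(\mbx)<0\}.
\end{array}
\label{pieces}
\end{equation}
Each $f_k^{\I}$ is affine in $\mbz_1$, and so is a single-hidden-layer network. The elements of $\mbz_1$ are convex in $\mbx$. Hence $W_2\preceq0$ makes every $g_j$ concave, and $A\preceq0$ then makes every $f_k^{\I}$ convex. In particular, the sets $\C_k^{\I}$ are convex.

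\begin{lem}\label{decomp}
For any SCRN, the following statements hold.
\begin{enumerate}
\item[(i)] If the output $f_k$ satisfies Eq.~(\ref{sep}), then every $f_k^{\I}$ is positive on $\X_k$, and the sets $\C_k^{\I}$, $\I\subset[l_2]$, cover $\X\setminus\X_k$ without meeting $\X_k$.
\item[(ii)] If all outputs satisfy Eq.~(\ref{sep}), then $\X_k$ is the union of the clusters $\X_k^{\I}\triangleq\X_k\cap\bigcap_{s\neq k}\C_s^{\I}$, and $\mathrm{CH}(\X_k^{\I})$ contains no pattern of another class.
\end{enumerate}
\end{lem}

{\bf Proof}: We have $f_k=c_k+\sum_ja_{jk}\sigma(g_j)$ with $a_{jk}\leq0$. From $\sigma(t)\geq t$ and $\sigma(t)\geq0$ it follows that $f_k^{\I}\geq f_k$. Equality holds at $\mbx$ when $\I$ is the active set $\I(\mbx)\triangleq\{j:g_j(\mbx)>0\}$. These two facts give (i).

For (ii), let $\mbx\in\X_k$. Then $f_s^{\I(\mbx)}(\mbx)=f_s(\mbx)<0$ for all $s\neq k$, so $\mbx\in\X_k^{\I(\mbx)}$. For each $s\neq k$, $\mathrm{CH}(\X_k^{\I})$ lies in the convex set $\C_s^{\I}$, which does not meet $\X_s$ by (i).
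\done

\section{The Scope and Size of the Construction}

This section records what else the formula gives. None of it is needed for Theorem \ref{main}.

\subsection{Infinite Pattern Sets}

Disjointness alone is not sufficient for infinite sets. By the intermediate value theorem, no continuous function is positive on the rational numbers and negative on the irrational ones. For bounded classes, a gap between them is enough.

\begin{coro}
Bounded sets $\X_1,\dots,\X_m\subset\mathbb{R}^n$ at positive distance from one another are separated by an SCRN with $\mbb_2\succeq0$ and $\mathbf{c}\succeq0$. In particular, this holds for pairwise disjoint compact sets.
\end{coro}

{\bf Proof}: Choose $r$ as in the proof of Theorem \ref{main}. Being bounded, each class has a finite subset that comes within $\ell_1$ distance $r/2$ of every point of the class. Restrict the centres $\mbp$ in Eq.~(\ref{outputs}) to these subsets. On $\X_k$ all terms still vanish, so $f_k=r$. At a point of another class some term is at least $3r/2$, so $f_k\leq-r/2$.
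\done

\subsection{The Number of Hidden Nodes}

The factor $n$ in Theorem \ref{main} can be removed by the standard device of projecting the data onto a line.

\begin{coro}
In Theorem \ref{main}, one can take $l_1=2N$ and $l_2=N$.
\end{coro}

{\bf Proof}: Finitely many hyperplanes do not cover $\mathbb{R}^n$, so some vector $\mathbf{v}$ is orthogonal to no difference of two distinct patterns. Apply Theorem \ref{main} in dimension one to the $N$ distinct numbers $\mathbf{v}^T\mbx$, $\mbx\in\X$, and absorb $\mathbf{v}$ into the unconstrained matrix $W_1$.
\done

The construction of \cite{an2018} can be smaller than ours when the classes form a few convexly separable clusters. For two classes that alternate along a line, however, its pieces are single points and it uses on the order of $N^2$ first-layer nodes. The same example shows that a linear number of nodes cannot be avoided.

\begin{lem}
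Let $\X_+$ and $\X_-$ be the even and the odd members of $[N]\subset\mathbb{R}$. Every SCRN that is a binary separator of these sets has $l_2\geq(N-2)/4$, whatever the value of $l_1$.
\end{lem}

{\bf Proof}: Let $f$ be the separator. Each $g_j$ is concave, so $\{x:g_j(x)>0\}$ is an interval, possibly empty or unbounded. Together these intervals have at most $2l_2$ endpoints. On an open interval containing none of the endpoints, the active set is constant, so $f$ equals one of the convex functions in Eq.~(\ref{pieces}).

For each even $t$ with $2\leq t<N$, we have $f(t)>0$ and $f(t\pm1)<0$. Since $f$ is continuous, it is not convex on $(t-1,t+1)$, and this interval must contain an endpoint. There are $\lfloor(N-1)/2\rfloor$ such intervals and they are disjoint. Therefore $2l_2\geq(N-2)/2$.
\done

\section{Concluding Remarks}

The universality theorem of An et al.\ follows from one observation: a constant minus a sum of $\ell_1$ pyramids is a sign constrained rectifier network. Convexity explains how such a network decomposes the data and why it may need many nodes, but it is not needed to prove that a separator exists. Our network memorizes the patterns, and we make no claim about its generalization. Finding a compact separator for a given data set remains a task for training methods such as those of \cite{an2018}.

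\end{document}
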